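# The Price of Non-Stochastic Feedback: Online Estimation and Convex Programming with One Query per Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary produces a sequence of samples, and a learner may ask one question about each. We study how much harder this is than learning from i.i.d. samples. For estimating $m$ averages, we show that an adaptive adversary costs only a factor $O(\log m)$, whatever questions are allowed, and that this factor is attained. For optimization the cost is far larger. Up to logarithmic factors, we settle the online convex programming problem posed by Meister and Nietert in every fixed dimension $d\ge2$, for $\varepsilon\ge1/n$. Locating, to within $1/n$, a point where the average of the adversary's convex functions has a subgradient of norm at most $\varepsilon$ takes
$$\tilde\Theta\Big(\varepsilon^{-(d+2)}(n\varepsilon)^{\frac{d^2-1}{2d}}\Big)$$
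subgradient queries, whereas $\mathrm{polylog}(n)/\varepsilon^2$ suffice for i.i.d. functions. For geometric medians and multivariate CDFs, we obtain bounds polylogarithmic in $n$ against adaptive adversaries.

## 1 Introduction

Suppose that a stream of customers passes by and we may put a single question to each. At the end we want to know something about the whole stream, such as its demand curve or the price that splits it in half. If the customers are drawn independently from one distribution, early answers can guide later questions, as in the noisy binary search of Karp and Kleinberg (2007). If they arrive in an arbitrary order, then by the time we know what to ask, the customers who could have answered may be gone.

Meister and Nietert (2021) formalized this difficulty for threshold questions about integers. They estimated the CDF and median of an adversarial sequence with $O(n\log(n)/\varepsilon^2)$ uniformly random queries. Okoroafor, Gupta, Kleinberg and Goh (2023) obtained $O(\log(n)/\varepsilon^3)$, which for CDFs matches the i.i.d. complexity. Is this agreement special to thresholds? And what happens in higher dimensions, where Meister and Nietert proposed geometric medians and online convex programming as analogs of median estimation? We answer both questions.

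### 1.1 Problem Description

A *feedback model* consists of a sample space $X$, a query space $Q$, and a Markov kernel $K$. In round $t$, the adversary picks $x_t\in X$ and the algorithm simultaneously picks $q_t\in Q$. The algorithm then sees $y_t\sim K(x_t,q_t)$. We assume that queries and answers lie in standard Borel spaces, that $X$ is a compact metric space, and that $K(x,q)$ is continuous in $x$ in total variation. The last two conditions hold whenever $X$ is finite.

A *stochastic* adversary draws i.i.d. samples from some $\mu\in\Delta(X)$. An *oblivious* adversary fixes the sequence in advance. An *adaptive* adversary sees everything that happened in earlier rounds. The *query complexity* of an algorithm is the least $T_0$ such that, for each horizon $T>T_0$ and each adversary in the class, its output at time $T$ is good with probability at least $3/4$. Our algorithms are *anytime*, meaning that they do not know $T$. Our lower bounds apply even to *fixed-horizon* algorithms, which do.

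We consider two tasks.

- **Estimation of averages.** We are given continuous statistics $f_1,\dots,f_m:X\to\mathbb R$. An estimate $\hat\theta$ has error $\max_i|\hat\theta_i-\frac1T\sum_{t\le T}f_i(x_t)|$.
- **Online convex programming.** The sample is a convex function $\ell_t$ on $[0,1]^d$, together with a measurable choice of subgradients of Euclidean norm at most $1$. Querying a point returns the subgradient there. Let $F_T=\frac1T\sum_{t\le T}\ell_t$. An estimate $\hat z$ is *$(\varepsilon,\delta)$-good* if it lies within distance $\delta$ of a point where $F_T$, as a function on the cube, has a subgradient of norm at most $\varepsilon$. We write $\delta=1/n$.

Taking $\ell_t(q)=|q-x_t|$ in the second task gives geometric median estimation. For $d=1$, this is median estimation from comparisons.

### 1.2 Summary of Contributions

Section 3 shows that, in every feedback model, an $N$-query algorithm for estimating $m$ averages from i.i.d. samples yields an algorithm with nearly the same error and query complexity $O(N\log m)$ against adaptive adversaries. The logarithm is necessary. The reduction follows from a more general result, Theorem 3: to handle an arbitrary sequence, it is enough to be able to *check* each fixed guess about a distribution.

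Section 4 applies Theorem 3 to online convex programming and proves a matching lower bound. For fixed $d\ge2$ and $1/n\le\varepsilon\le\varepsilon_0(d)$, the optimal query complexity is $\varepsilon^{-(d+2)}(n\varepsilon)^{(d^2-1)/(2d)}$ up to a factor $O(\log(n)\log(1/\varepsilon))$, against both oblivious and adaptive adversaries. At constant $\varepsilon$, this is $n^{3/4}$ in the plane and $n^{4/3}$ in three dimensions. The logarithmic dependence on $n$ known for the line thus fails in every higher dimension, although the cost stays below the square root of the grid size $n^d$.

Section 5 gives bounds of $O(\log^2n)$ for geometric medians at fixed $d$ and $\varepsilon$, and $\varepsilon^{-3}\,\mathrm{polylog}(1/\varepsilon)\log n$ for CDFs in fixed dimension. All our results concern the number of queries. We make no claim of computational efficiency.

### 1.3 Related Work

The closest work is that of Okoroafor et al. (2023). They bracket each CDF value using monotonicity and run exponential weights on the widths of the brackets, following Blackwell (1956). We keep this outline but construct the brackets by duality, using the saddle-point estimator of Juditsky and Nemirovski (2009), which builds on the Hellinger modulus of Donoho and Liu (1991). Our lower bound for convex programming uses the two-phase adversary of Meister and Nietert (2021), with a new first phase.

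The condition in Theorem 3 is a relative of the decision-estimation coefficient of Foster et al. (2021). Choosing queries and estimators jointly by a minimax argument is the exploration-by-optimization method, which Lattimore and György (2021) and Foster et al. (2022) use to bound adversarial *regret*. Low regret does not identify the best point in hindsight, as Section 4 illustrates. Chen and Rakhlin (2025) treat estimation in changing environments, but their target is determined by a constraint set fixed before play begins. Ours depends on the realized sequence.

Ben-Eliezer and Yogev (2020) showed that an adaptive adversary can make a random subsample unrepresentative. Section 3.2 modifies their attack so that it defeats every estimator. For i.i.d. samples, Castiglioni, Lunghi and Marchesi (2026) estimate $d$-dimensional CDFs with $\varepsilon^{-3}(\log n)^{O(d)}$ queries, and Allen-Zhu (2018) and Foster et al. (2019) find small gradients by recursive regularization. Our geometric argument borrows Macbeath regions (see Bárány and Larman, 1988) and their description through exponential families (compare Bubeck and Eldan, 2015).

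## 2 Preliminaries

For $\mu\in\Delta(X)$, let $f(\mu)$ and $K(\mu,q)$ denote averages over $x\sim\mu$. For $p\in\Delta(Q)$, let $\mathbb E_{p,\mu}$ denote expectation over $q\sim p$ and $y\sim K(\mu,q)$. We identify $x$ with the point mass at $x$. With $H^2(P,P')=1-\int\sqrt{dP\,dP'}$, define
$$I_p(\mu,\nu)=\mathbb E_{q\sim p}\,H^2\big(K(\mu,q),K(\nu,q)\big).$$
This quantity is convex in $\nu$. We also recall that $\mathrm{TV}^2\le2H^2$.

We need two lemmas, both versions of known facts, which we prove in Appendix A. The first is a form of Hellinger subadditivity (compare Foster et al., 2021). It needs no compactness or continuity.

**Lemma 1 (Indistinguishability).** *Run an algorithm for $N$ rounds against the stochastic adversary $\mu$, and let $p$ be the average of the laws of its queries. For every $\nu$, the laws of the algorithm's view under $\mu$ and under $\nu$ are within total variation distance $4\sqrt{NI_p(\mu,\nu)}$.*

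The second is the construction of Juditsky and Nemirovski (2009), adapted to our setting.

**Lemma 2 (One-Round Upper Estimates).** *Fix $p$, $\mu$, $\lambda>0$, a continuous $f$, and a number $U>\sup_\nu\{f(\nu)-2\lambda I_p(\mu,\nu)\}$. There is a bounded function $u(q,y)$ such that*
$$\mathbb E_{p,x}\,e^{(f(x)-u)/\lambda}\le1\quad\text{for all }x\in X,\qquad\text{and}\qquad\mathbb E_{p,\mu}\,e^{u/\lambda}\le e^{U/\lambda}.$$

## 3 Online Estimation of Averages

### 3.1 Upper Bounds

Our main tool concerns pairs of statistics $(f_i,g_i)$. It produces an upper bound on the average of $f_i$ that barely exceeds a lower bound on the average of $g_i$. Estimation is the case $f_i=g_i$, while convex programming will need distinct statistics.

**Theorem 3.** *Let $f_i,g_i$, for $i\in[m]$, be continuous statistics, and let $\lambda>0$ and $\varepsilon'>\varepsilon$. Suppose that for every $\mu\in\Delta(X)$ there is $p\in\Delta(Q)$ with*
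$$f_i(\nu)-g_i(\nu')\le\varepsilon+2\lambda I_p(\mu,\nu)+2\lambda I_p(\mu,\nu')\qquad\text{for all }i,\nu,\nu'.\tag{1}$$
*Then an anytime algorithm outputs numbers $U_{t,i},L_{t,i}$ such that, against any adaptive adversary, with probability at least $3/4$, for all $t$ and $i$,*
$$\frac1t\sum_{s\le t}f_i(x_s)\le U_{t,i},\qquad\frac1t\sum_{s\le t}g_i(x_s)\ge L_{t,i},\qquad U_{t,i}-L_{t,i}\le\varepsilon'+\frac{4\lambda\log(12m)}t.$$

**Proof.** A *plan* $\pi$ consists of a query distribution $p$ and bounded functions $u_i(q,y)$ and $l_i(q,y)$ satisfying
$$\mathbb E_{p,x}\,e^{(f_i(x)-u_i)/\lambda}\le1,\qquad\mathbb E_{p,x}\,e^{(l_i-g_i(x))/\lambda}\le1\qquad\text{for all }i,x.\tag{2}$$
Its costs are $c_i(\pi,\mu)=\mathbb E_{p,\mu}\,e^{(u_i-l_i-\varepsilon')/(2\lambda)}$, which are affine and weakly continuous in $\mu$.

For each $\mu$, some plan has $c_i(\pi,\mu)<1$ for all $i$. Indeed, take $p$ from (1) and apply Lemma 2 to $f_i$ and $-g_i$, obtaining $u_i$ and $-l_i$. By (1), the two numbers $U,U'$ in these applications can be chosen with $U+U'<\varepsilon'$. Cauchy–Schwarz then gives $c_i(\pi,\mu)\le e^{(U+U'-\varepsilon')/(2\lambda)}<1$.

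Since $\Delta(X)$ is compact, a finite set of plans contains such a plan for every $\mu$. By the minimax theorem, for every $w\in\Delta([m])$ there is a distribution $\sigma_w$ on this set with
$$\mathbb E_{\pi\sim\sigma_w}\sum_iw_i\,c_i(\pi,x)<1\qquad\text{for all }x\in X.\tag{3}$$
By compactness again, finitely many distributions $\sigma_w$ suffice.

In round $t$, the algorithm sets
$$w_i\propto\exp\Big(\sum_{s<t}\frac{u_{s,i}-l_{s,i}-\varepsilon'}{2\lambda}\Big).$$
It draws a plan from $\sigma_w$, queries according to that plan, and records $u_{t,i}=u_i(q_t,y_t)$ and $l_{t,i}=l_i(q_t,y_t)$.

Given the past, $x_t$ is independent of these draws. Hence (2) and (3) show that
$$e^{\sum_{s\le t}(f_i(x_s)-u_{s,i})/\lambda},\qquad e^{\sum_{s\le t}(l_{s,i}-g_i(x_s))/\lambda},\qquad\sum_ie^{\sum_{s\le t}(u_{s,i}-l_{s,i}-\varepsilon')/(2\lambda)}$$
are nonnegative supermartingales. The sum of all of them starts at $3m$, so by Ville's inequality it stays below $12m$ forever with probability at least $3/4$. On this event, the outputs
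$$U_{t,i}=\frac1t\Big(\sum_{s\le t}u_{s,i}+\lambda\log(12m)\Big),\qquad L_{t,i}=\frac1t\Big(\sum_{s\le t}l_{s,i}-\lambda\log(12m)\Big)$$
satisfy all three inequalities. ∎

**Corollary 4 (Checking Suffices).** *Suppose that for every $\mu$ there is $p$ such that $\max_i|f_i(\nu)-f_i(\nu')|\le2\varepsilon$ whenever $I_p(\mu,\nu),I_p(\mu,\nu')\le1/V$. Then, for each $\eta\in(0,1]$, error $(1+\eta)\varepsilon$ is achievable with anytime query complexity at most $4V\log(12m)/\eta$ against adaptive adversaries.*

**Proof.** Given $\nu,\nu'$, let $s=\max\{1,VI_p(\mu,\nu),VI_p(\mu,\nu')\}$. By convexity, the hypothesis applies to $\mu+(\nu-\mu)/s$ and $\mu+(\nu'-\mu)/s$, so $f_i(\nu)-f_i(\nu')\le2\varepsilon s$. Thus (1) holds with $g_i=f_i$, $\lambda=\varepsilon V$, and $2\varepsilon$ in place of $\varepsilon$. Apply Theorem 3 with $\varepsilon'=(2+\eta)\varepsilon$, and output the midpoints of the intervals $[L_{t,i},U_{t,i}]$. ∎

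Any algorithm for the stochastic problem supplies such a check.

**Theorem 5 (Reduction to Stochastic Adversaries).** *In any feedback model, suppose that an algorithm making $N$ queries satisfies $\Pr[|\hat\theta_i-f_i(\mu)|\le\varepsilon]\ge2/3$ for each $i\in[m]$ and each stochastic adversary $\mu$. Then, for each $\eta\in(0,1]$, error $(1+\eta)\varepsilon$ is achievable with anytime query complexity $O(N\log(2m)/\eta)$ against adaptive adversaries. The implied constant is absolute.*

**Proof.** Given $\mu$, let $p$ be as in Lemma 1, and set $V=600N$. If $I_p(\mu,\nu)\le1/V$, the views under $\mu$ and $\nu$ are at distance less than $1/6$. So, under $\mu$, the output $\hat\theta_i$ is within $\varepsilon$ of $f_i(\nu)$ with probability greater than $1/2$. For two such distributions $\nu,\nu'$ these events intersect, giving $|f_i(\nu)-f_i(\nu')|\le2\varepsilon$. Apply Corollary 4. ∎

The hypothesis uses population averages. For statistics in $[0,1]$, an algorithm with error $\varepsilon$ for the empirical averages satisfies it with error $(1+\eta)\varepsilon$ once $N\ge3/(\eta\varepsilon)^2$, by Chebyshev's inequality.

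### 3.2 Lower Bounds

The factor $\log m$ is needed for every order of magnitude of $N$, even if the error may grow by a large constant.

**Proposition 6.** *Let $k\ge2$ be an integer, and let $n$ be a sufficiently large power of $4$. Suppose that each sample $x_t\in[n]$ is revealed with probability $1/k$ and erased otherwise. Then CDF estimation has query complexity $O(k/\varepsilon^2)$ against stochastic adversaries. Against adaptive adversaries, its query complexity at error $1/20$ is at least $k\log_4n$.*

**Proof.** The upper bound follows from the Dvoretzky–Kiefer–Wolfowitz inequality.

For the lower bound, we define two adversaries. Each keeps an interval, initially $[n]$, and plays $\log_4n$ blocks of $k$ rounds. In a block, it splits the interval into consecutive quarters $A_1,B_1,A_2,B_2$, draws $a\in\{1,2\}$ uniformly, and plays $\min A_a$ throughout. It then replaces the interval by $B_b$, with $b$ chosen as follows. If some sample in the block was revealed, $b$ is uniform and independent. Otherwise, the first adversary takes $b=a$ and the second takes $b=3-a$.

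The feedback and the choices $b$ have the same joint law under both adversaries. Couple the two runs so that these agree, along with the algorithm's output. Let $\{i\}$ be the final interval. The samples of a block are at most $i$ exactly when $a\le b$. Hence the two empirical CDFs differ at $i$ by the fraction of blocks that were fully erased and had $b=1$.

Each block has this property independently with probability $\frac12(1-1/k)^k\ge1/8$. For large $n$, the fraction therefore exceeds $1/10$ with probability greater than $1/2$. In that case the common output fails in one of the runs, so one failure probability exceeds $1/4$. ∎

## 4 Online Convex Programming

From now on, $d$ is fixed, and the constants in $O(\cdot)$, $\Omega(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$. For $0<\delta\le\varepsilon\le1/2$, define
$$\gamma=\varepsilon(\delta/\varepsilon)^{\frac{d-1}{2d}}.$$
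Then
$$\delta\le\varepsilon\delta/\gamma\le\gamma\le\varepsilon\qquad\text{and}\qquad\gamma^{d+1}=\varepsilon^2(\varepsilon\delta/\gamma)^{d-1}.\tag{4}$$
With $\delta=1/n$, the rate we aim for is
$$T^*=\frac1{\varepsilon\gamma^{d+1}}=\varepsilon^{-(d+2)}(n\varepsilon)^{\frac{d^2-1}{2d}}.$$

### 4.1 Upper Bounds

**Theorem 7 (Online Convex Programming Upper Bound).** *For $d\ge2$ and $1/n\le\varepsilon\le1/2$, an $(\varepsilon,1/n)$-good estimate can be maintained with anytime query complexity $O(T^*\log(n)\log(1/\varepsilon))$ against adaptive adversaries.*

The gradient of a convex function $\phi$ satisfies $\langle\nabla\phi(z)-\nabla\phi(z'),z'-z\rangle\le0$. The key step is to show that this inequality nearly persists when one copy of $\phi$ is replaced by any convex function that is hard to tell apart from it.

**Proposition 8.** *Let $\mathcal C$ be the class of convex $C^1$ functions on $\mathbb R^d$ with partial derivatives in $[-1,1]$. For every $\phi\in\mathcal C$ there is a distribution $p$ on $\mathbb R^d$ with the following property. If $\psi\in\mathcal C$, $z,z'\in[0,1]^d$ and $\varepsilon'\ge\varepsilon$ satisfy*
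$$\langle\nabla\phi(z)-\nabla\psi(z'),z'-z\rangle\ge\varepsilon'(\delta+|z'-z|),\tag{5}$$
*then $\mathbb E_{q\sim p}|\nabla\psi(q)-\nabla\phi(q)|^2\gtrsim\varepsilon'\gamma^{d+1}/\log(1/\varepsilon)$.*

The full proof is in Appendix B. It examines the region around the violation on which $\phi+|\cdot|^2/2$ is within $\gamma^2$ of an affine function. If $\psi$ departs substantially from $\phi$ there, a weak discrepancy spreads over a large set. Otherwise, a strong discrepancy persists on a small set, which we reach by sliding queries along coordinate lines. The identity in (4) balances the two cases.

**Proof of Theorem 7.** We obtain an $(O(\varepsilon),\delta)$-good estimate, which suffices after dividing $\varepsilon$ and $\delta$ by the same constant.

*Reduction to a feedback model.* Let $\Pi$ be the projection onto the cube, and extend each loss to $\mathbb R^d$ by $\bar\ell(q)=\ell(\Pi q)+\|q-\Pi q\|_1$. If $g$ is the subgradient returned at $\Pi q$, then for all $v$,
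$$\bar\ell(v)\ge\ell(\Pi q)+\langle g,\Pi v-\Pi q\rangle+\|v-\Pi v\|_1,$$
with equality at $v=q$. The right side is a sum of univariate convex functions with slopes $-1,g_j,1$. Hence $\bar\ell$ is convex, and one query gives a subgradient of $\bar\ell$ at $q$ that lies in $[-1,1]^d$.

Let $\tilde\ell(q)=\mathbb E\,\bar\ell(q+\varepsilon\delta\zeta)$, where $\zeta$ has a fixed smooth density on the unit ball. Then $\nabla\tilde\ell$ is $\beta$-Lipschitz with $\beta\asymp1/(\varepsilon\delta)$. The average $\tilde F_T$ of the smoothed losses is within $O(\varepsilon\delta)$ of $F_T$ on the cube.

Take $X$ to be the set of $\phi\in\mathcal C$ with $\beta$-Lipschitz gradient, modulo constants. It is convex, and it is compact under locally uniform convergence of gradients. Let a query $q\in\mathbb R^d$ return $\pm e_j$ with probability $(1\pm\partial_j\phi(q))/(2d)$. We can simulate this feedback for $\tilde\ell_t$ by perturbing $q$, querying $\ell_t$ once, and rounding at random. If $\mu,\nu\in\Delta(X)$ have means $\phi,\psi$, the inequality $\mathrm{TV}^2\le2H^2$ gives
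$$I_p(\mu,\nu)\ge\mathbb E_p|\nabla\psi-\nabla\phi|^2/(8d^2).\tag{6}$$

*The statistics.* For $z,z'$ in the cube, define
$$f_{z,z'}(\phi)=\frac{\langle\nabla\phi(z),z'-z\rangle}{\delta+|z'-z|},\qquad g_{z,z'}(\phi)=\frac{\langle\nabla\phi(z'),z'-z\rangle}{\delta+|z'-z|}.$$
Given $\mu$ with mean $\phi$, take $p$ from Proposition 8. Let $\nu,\nu'$ have means $\psi,\psi'$. By (6), the left side of (5) is always at most $(\varepsilon+\lambda I_p(\mu,\nu))(\delta+|z'-z|)$, for some $\lambda\asymp\log(1/\varepsilon)/\gamma^{d+1}$. Writing $v=(z+z')/2$, we have
$$\langle\nabla\psi(z)-\nabla\psi'(z'),z'-z\rangle=2\langle\nabla\phi(v)-\nabla\psi(z),z-v\rangle+2\langle\nabla\phi(v)-\nabla\psi'(z'),z'-v\rangle.$$
So (1) holds with $4\varepsilon$ in place of $\varepsilon$.

Apply Theorem 3 to all pairs $z,z'$ from a grid of mesh $\varepsilon/\beta$. Here $\log m=O(\log n)$, and rounding to the grid changes each statistic by $O(\varepsilon)$. Once $T\gtrsim\lambda\log(n)/\varepsilon$, with probability at least $3/4$ all the bounds are valid and $U_{T,i}-L_{T,i}=O(\varepsilon)$. Assume this event.

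*The estimate.* Choose any $\hat\phi\in X$ with $f_i(\hat\phi)\le U_{T,i}$ for all $i$. One exists, since $\tilde F_T$ qualifies. Output a minimizer $\hat z$ of $\hat\phi$ on the cube. For every $v$ in the cube, $f_{\hat z,v}(\hat\phi)\ge0$ by optimality, while $f_{\hat z,v}(\hat\phi)-g_{\hat z,v}(\tilde F_T)\le C\varepsilon$ for a constant $C$. Therefore
$$\langle\nabla\tilde F_T(v),v-\hat z\rangle\ge-C\varepsilon(\delta+|v-\hat z|).$$

Let $z$ minimize $F_T+C'\varepsilon|\cdot-\hat z|$ on the cube, so that $F_T$ has a subgradient of norm at most $C'\varepsilon$ at $z$. For $v=(z+\hat z)/2$, minimality of $z$ and convexity of $\tilde F_T$ give
$$-C'\varepsilon|v-\hat z|\ge F_T(z)-F_T(v)\ge\langle\nabla\tilde F_T(v),v-\hat z\rangle-O(\varepsilon\delta)\ge-C\varepsilon|v-\hat z|-O(\varepsilon\delta).$$
For a large enough constant $C'$, this forces $|z-\hat z|\le\delta$. ∎

### 4.2 Lower Bounds

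The hard instance has about $1/\varepsilon$ parallel creases, one of which carries a tiny dent. Only after the chance to find the dent has passed does the adversary make it decide the answer.

**Theorem 9 (Online Convex Programming Lower Bound).** *For $d\ge2$ and $1/n\le\varepsilon\le\varepsilon_0(d)$, every algorithm producing $(\varepsilon,1/n)$-good estimates has fixed-horizon query complexity $\Omega(T^*)$, even against oblivious adversaries.*

**Proof.** We allow subgradients bounded by a constant $C\ge4$ and rule out $(\varepsilon/5,\delta/20)$-good estimates. Dividing the losses by $C$ then rules out $(\varepsilon/(5C),\delta/(5C))$-good estimates, which gives the theorem.

*The functions.* Let $P$ be the piecewise linear interpolation of $s\mapsto s^2/4$ at the multiples of $4\varepsilon$, and let $\phi_0(q)=|q|^2/2+P(q_1)$. Consider $a\in[1/4,3/4]^d$ with $a_1$ a multiple of $4\varepsilon$. Write $r=|q-a|$ and $s=q_1-a_1$. For $r<2\varepsilon$, we have $\phi_0=A+r^2/2+\varepsilon|s|$ with $A$ affine.

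Put $L=\varepsilon\delta/\gamma$ and $b(r)=r^2/2-(\gamma-r)_+^2/2$. The function $b$ is convex and increasing. Define
$$\phi_a=A+\max\big\{\varepsilon s+b(r),\ -\varepsilon s+b(\max\{r,L\})\big\}\qquad\text{for }r<2\varepsilon,$$
and $\phi_a=\phi_0$ elsewhere. The two functions agree for $r\ge\gamma$, so $\phi_a$ is locally convex and hence convex. For $r>L$, they differ by the differentiable function $(\gamma-r)_+^2/2$. We can therefore select subgradients of $\phi_0$ and $\phi_a$ that differ in norm by at most
$$\gamma\,1(r\le\gamma)+4\varepsilon\,1(r\le L).\tag{7}$$

Let $B_a$ be the open ball of radius $\delta/8$ around $z_a=a+(\delta/8)e_1$. On $B_a$ we have $\gamma(L-r)\ge3\varepsilon\delta/4>2\varepsilon s$, so $\phi_a=A-\varepsilon s+b(L)$. Thus
$$\partial_1\phi_a(q)\le\partial_1\phi_0(z_a)-2\varepsilon\qquad\text{for }q\in B_a.\tag{8}$$

*The adversaries.* Let $T=2N$ with $N=\lfloor cT^*\rfloor$ for a small constant $c$. For the first $N$ rounds, the adversary plays $\phi+\langle\xi_t,\cdot\rangle$, where $\phi$ is either $\phi_0$ or $\phi_a$. The $\xi_t$ are i.i.d. with density $\prod_j\cos^2(\pi\xi_j/2)$ on $[-1,1]^d$. In both cases, for the last $N$ rounds it plays
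$$q\mapsto\varepsilon|q-z_a|-\langle\nabla\phi_0(z_a),q\rangle.$$

*The two cases look alike.* The square root of the noise density is Lipschitz with compact support, so a shift by $v$ has $H^2\lesssim|v|^2$. Draw $a$ uniformly from its allowed set. For any fixed $q$ and $\rho\le\varepsilon$, we have $\Pr[|q-a|\le\rho]\lesssim\varepsilon\rho^{d-1}$. By (7) and (4), the expected squared Hellinger distance between the answers at $q$ is
$$\lesssim\varepsilon\big(\gamma^{d+1}+\varepsilon^2L^{d-1}\big)=2/T^*.$$
The first phase under $\phi_0$ does not depend on $a$. So for small $c$, Lemma 1 gives an $a$ for which the two first-phase views are within total variation distance $1/4$. The second phases are identical, so the same bound holds for the outputs.

*They require different answers.* For small $\varepsilon_0$ we have $N\ge400d/\varepsilon^2$, so the mean of the $\xi_t$ has norm at most $\varepsilon/2$ with probability at least $0.99$. Assume this event.

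If $\phi=\phi_0$, then $F_T(q)\ge F_T(z_a)+(\varepsilon/4)|q-z_a|$. All subgradients at points other than $z_a$ then have norm at least $\varepsilon/4$, so a good estimate lies within $\delta/20$ of $z_a$. If $\phi=\phi_a$, then by (8) every subgradient of $F_T$ on $B_a$ has first coordinate at most $-\varepsilon/4$. A good estimate then lies at distance at least $\delta/8-\delta/20>\delta/20$ from $z_a$.

For a successful algorithm, the event $|\hat z-z_a|\le\delta/20$ would thus have probability at least $0.74$ in one case and at most $0.26$ in the other. This contradicts the total variation bound. ∎

**Remark 10 (Stochastic Adversaries).** For i.i.d. losses with population objective $F$, recursive regularization (Allen-Zhu, 2018; Foster et al., 2019) needs only $\mathrm{polylog}(n)/\varepsilon^2$ queries. Here is a version for our setting. Let $J=\lceil\log_2(n\sqrt d)\rceil$, $R_j=2^{-j}\sqrt d$, and $F^{(j)}=F+(\varepsilon/J)\sum_{i=1}^j|\cdot-z_i|$. Suppose that the minimizers of $F^{(j)}$ lie within $R_j$ of $z_j$, as they do for $j=0$. Stochastic subgradient descent over the part of the cube in that ball finds $z_{j+1}$ with suboptimality at most $\varepsilon R_j/(2J)$, using $O(J^2\log(J)/\varepsilon^2)$ queries and failing with probability at most $1/(4J)$. The minimizers of $F^{(j+1)}$ then lie within $R_{j+1}$ of $z_{j+1}$. Hence $z_J$ is $(\varepsilon,1/n)$-good for $F$.

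## 5 Geometric Medians and Multivariate CDFs

The lower bound above relies on long creases. Averages of Euclidean distances in dimension $d\ge2$ have none, and for them the dependence on $n$ collapses.

**Theorem 11 (Geometric Medians).** *Let $\ell_t=|\cdot-x_t|$ with $x_t\in[0,1]^d$, and let $1/n\le\varepsilon\le1/2$. An $(\varepsilon,1/n)$-good estimate can be maintained with anytime query complexity $O(\varepsilon^{-2d-3}\log^2n)$ against adaptive adversaries.*

**Proof.** Let $r_0=\varepsilon/n$ and $Q=[r_0,1-r_0]^d$. Perturb each query in $Q$ uniformly within radius $r_0$, and round the answer as in Theorem 7. Write $\tilde\mu$ for $\mu$ convolved with the perturbation. The mean subgradient at $q$ is
$$R_\mu(q)=\mathbb E_{x\sim\tilde\mu}\frac{q-x}{|q-x|},$$
which is $O(1/r_0)$-Lipschitz. As in (6), $I_p(\mu,\nu)\gtrsim\mathbb E_p|R_\mu-R_\nu|^2$. For every $\nu$ and $r>0$, splitting the expectation according to whether $x\in B(z,r)$ gives
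$$|R_\nu(q)-R_\nu(z)|\le2\tilde\nu(B(z,r))+2|q-z|/r.\tag{9}$$

Given $\mu$, let $p$ draw $x\sim\tilde\mu$, then a uniformly random power of two in $[\varepsilon r_0,8\sqrt d]$, and then a uniform point within that distance of $x$. Points outside $Q$ are replaced arbitrarily.

Fix $z\in Q$ and choose $r\in[\varepsilon r_0,2\sqrt d]$ with $\tilde\mu(B(z,r))=\varepsilon$. Then $p$ has density $\gtrsim\varepsilon/(r^d\log n)$ on $B(z,r)\cap Q$. Let $B_k=B(z,\varepsilon^kr)\cap Q$. For a suitable $V\asymp\varepsilon^{-2d-3}\log n$, the condition $I_p(\mu,\nu)\le1/V$ implies that $|R_\mu-R_\nu|$ has average at most $\varepsilon$ on both $B_1$ and $B_2$.

By (9), $R_\mu$ varies by $O(\varepsilon)$ on $B_1$. So, for independent uniform $q,q'\in B_1$,
$$\mathbb E\langle R_\nu(q)-R_\nu(q'),q-q'\rangle\lesssim\varepsilon^2r.$$
A point $x$ contributes $(|q-x|+|q'-x|)(1-\cos\angle qxq')\ge0$ to this inner product. If $x\in B(z,\varepsilon r)$, its expected contribution is $\gtrsim\varepsilon r$, because $B_1$ fills a constant fraction of $B(x,2\varepsilon r)$. Hence $\tilde\nu(B(z,\varepsilon r))\lesssim\varepsilon$. Now (9) shows that $R_\nu$ varies by $O(\varepsilon)$ on $B_2$, and so $|R_\nu(z)-R_\mu(z)|\lesssim\varepsilon$.

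Corollary 4, applied on a grid of mesh $\varepsilon r_0$, therefore estimates the empirical field $R$ on $Q$ to within $O(\varepsilon)$ using $O(V\log n)$ queries. Pick any distribution consistent with the estimates, and let $\hat z$ minimize its smoothed average distance over $Q$. By convexity, for a constant $C$,
$$F_T(z)\ge F_T(\hat z)-C\varepsilon|z-\hat z|-Cr_0\qquad\text{on }[0,1]^d.$$
A minimizer of $F_T+2C\varepsilon|\cdot-\hat z|$ thus lies within $r_0/\varepsilon=1/n$ of $\hat z$, and $F_T$ has a subgradient of norm at most $2C\varepsilon$ there. Rescaling the parameters finishes the proof. ∎

The next result uses dyadic boxes, as Castiglioni et al. (2026) do. Because we only have to check a known distribution, the boxes can be built on its quantiles. This improves their dependence on $n$ even for i.i.d. samples.

**Theorem 12 (Multivariate CDFs).** *For samples and queries in $[n]^d$, with feedback $1(x\le q)$ in the coordinatewise order and $\varepsilon\le1/2$, CDF estimation has anytime query complexity $O(\varepsilon^{-3}\log^{4d}(1/\varepsilon)\log n)$ against adaptive adversaries.*

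**Proof.** Fix $\mu$. On each axis, mark $0$, $n$, the marginal quantiles at multiples of $\varepsilon/(2d)$, and their predecessors. Every $z$ then lies between two marked grid points whose CDF values under $\mu$ differ by at most $\varepsilon/2$.

On each axis, build a binary tree with $D=O(\log(1/\varepsilon))$ levels over the intervals between marks. Call a product of tree intervals a *box*. Each orthant with a marked corner is a disjoint union of at most $D^d$ boxes. Let $\tau=\varepsilon/(4D^d)$, and call a box *heavy* if its $\mu$-mass exceeds $\tau$. There are at most $D^d/\tau$ heavy boxes. Let $\mathcal B$ consist of these and their children, obtained by splitting one side. Let $p$ be uniform on the corners needed to compute the masses of these boxes by inclusion–exclusion.

For a suitable $V\asymp D^d/\tau^3$, the condition $I_p(\mu,\nu)\le1/V$ gives $|\nu(B)-\mu(B)|\le\tau$ for all $B\in\mathcal B$. Any other box lies inside a non-heavy member of $\mathcal B$, so both its masses are at most $2\tau$. The two CDFs therefore differ by at most $\varepsilon/2$ at marked points, and by monotonicity by at most $\varepsilon$ everywhere. Apply Corollary 4 and rescale $\varepsilon$. ∎

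## 6 Generalizations and Future Work

Theorem 5 assumes no structure on the queries. It therefore applies when a query is a locally private or $b$-bit channel on a finite domain. It also applies when a query is a finite-outcome measurement of one copy of a finite-dimensional quantum state. In that setting, it extends to all adaptive protocols, at a logarithmic cost, the robustness to changing sources that Zambrano (2026) proved for classical shadows.

For online convex programming, we leave open the logarithmic factors, the regime $\varepsilon\ll1/n$, and the design of efficient algorithms. We also do not know whether geometric medians admit query complexity polynomial in $d$, $1/\varepsilon$ and $\log n$ with queries confined to the cube. Finally, our hard instances change distribution only once. Graph medians and slowly drifting adversaries, both proposed by Meister and Nietert (2021), are natural settings in which to ask whether one change is always enough.

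## Appendix A: Preliminaries

**Proof of Lemma 1.** Work under $\mu$, and write $I=I_p(\mu,\nu)$. Let $Z_t^2$ be the likelihood ratio of the first $t$ rounds under $\nu$ against $\mu$, taking the absolutely continuous part. Then $Z_t^2$ is a supermartingale. Moreover,
$$\mathbb E[Z_t\mid\text{past},q_t]=Z_{t-1}(1-i_t),\qquad i_t=H^2\big(K(\mu,q_t),K(\nu,q_t)\big),$$
and $\mathbb E\sum_ti_t=NI$.

Let $\tau$ be the first time that $Z_t\ge2$, or $N$ if there is none. Then $\mathbb EZ_\tau\ge1-2NI$ and $\mathbb EZ_\tau^2\le1$, so $\mathbb E(1-Z_\tau)^2\le4NI$. Whether or not $Z_\tau\ge2$, we have $(1-Z_N^2)_+\le2|1-Z_\tau|$. The total variation distance is therefore $\mathbb E(1-Z_N^2)_+\le4\sqrt{NI}$. ∎

**Proof of Lemma 2.** By scaling, take $\lambda=1$. For bounded measurable $v(q,y)$, let
$$S(v,\nu)=f(\nu)+\log\mathbb E_{p,\nu}e^{-v}+\log\mathbb E_{p,\mu}e^{v}.$$
This is convex and sup-norm continuous in $v$. It is concave and weakly continuous in $\nu$, which ranges over the compact convex set $\Delta(X)$. By the minimax theorem of Sion (1958), $\inf_v\sup_\nu S=\sup_\nu\inf_vS$.

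For fixed $\nu$, let $v$ be half the log-likelihood ratio of $(q,y)$ under $\nu$ against $\mu$, clipped to $[-k,k]$. Both expectations are then at most $1-I_p(\mu,\nu)+e^{-k}$. Letting $k\to\infty$ gives $\inf_vS(v,\nu)\le f(\nu)-2I_p(\mu,\nu)$. Hence some $v$ has $S(v,x)\le U$ for all $x$. The function $u=v+U-\log\mathbb E_{p,\mu}e^v$ has both required properties. ∎

## Appendix B: Online Convex Programming Upper Bound

We prove Proposition 8 through two claims. Put
$$\Phi=\phi+|\cdot|^2/2,\qquad\Psi=\psi+|\cdot|^2/2,\qquad W=\nabla\psi-\nabla\phi=\nabla\Psi-\nabla\Phi.$$
For a base point $z_0$ and a convex $C^1$ function $\chi$, write
$$D_\chi(\xi)=\chi(z_0+\xi)-\chi(z_0)-\langle\nabla\chi(z_0),\xi\rangle.$$
This function is convex, nonnegative, and zero at the origin.

The first claim finds a point where the discrepancy is stable.

**Claim 13.** *If (5) holds, there is $z_0\in[0,1]^d$ such that $|W(z_0+\xi)|\ge\varepsilon'/2$ whenever $D_\phi(2\xi)$ and $D_\psi(2\xi)$ are both at most $2^{-13}\varepsilon\delta$.*

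**Proof.** Let $v=z'-z$, and let $A_0$ be the left side of (5). For $t\in[0,1]$, write
$$A(t)=-\langle W(z+tv),v\rangle=A_0+A_\phi(t)+A_\psi(t),$$
where
$$A_\phi(t)=\langle\nabla\phi(z+tv)-\nabla\phi(z),v\rangle,\qquad A_\psi(t)=\langle\nabla\psi(z')-\nabla\psi(z+tv),v\rangle.$$
Both are nonnegative. The first is nondecreasing and the second is nonincreasing.

Let $t_0$ maximize $A(t)\min\{t,1-t\}$. Put $r=\min\{t_0,1-t_0\}$ and $A_1=A(t_0)$. Then $rA_1\ge A_0/2$, and $A\le2A_1$ on $[t_0-r/2,t_0+r/2]$. On one half of this interval we also have $A\ge A_1/2$. It is the right half if $A_\phi(t_0)\ge A_\psi(t_0)$, and the left half otherwise.

On that half, the variations of $A_\phi$ and $A_\psi$ sum to at most $4A_1$. Split it into $64$ equal pieces. On some piece, with midpoint $t$, the variations sum to at most $A_1/16\le A(t)/8$.

Set $z_0=z+tv$, $a=2^{-11}\varepsilon\delta$, and $u=av/A(t)$. Then $|\langle W(z_0),u\rangle|=a$ and $|u|\le a/\varepsilon'$. Since $rA(t)\ge\varepsilon\delta/4$, we have $2a/A(t)\le r/256$, so the points $z_0\pm2u$ lie within the chosen piece. It follows that $D_\chi(\pm2u)\le a/4$ for $\chi\in\{\phi,\psi\}$.

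If also $D_\chi(2\xi)\le a/4$, convexity gives
$$\pm\langle\nabla\chi(z_0+\xi)-\nabla\chi(z_0),u\rangle\le D_\chi(\xi\pm u)\le\tfrac12D_\chi(2\xi)+\tfrac12D_\chi(\pm2u)\le a/4.$$
Thus $|\langle W(z_0+\xi),u\rangle|\ge a/2$, which proves the claim. ∎

The second claim gives a single distribution that covers the nearly affine region around every possible base point. For $h\in(0,1]$, let
$$M_h=\{\xi:D_\Phi(\xi)\le h\text{ and }D_\Phi(-\xi)\le h\}.$$
This is a symmetric convex body that grows with $h$. Since $|\xi|^2/2\le D_\Phi(\xi)\le2\sqrt d\,|\xi|+|\xi|^2/2$, it lies in $B(0,\sqrt{2h})$ and contains a centered ball of radius $\gtrsim h$.

Let $\pi_{h,s}$ be the probability density proportional to $\exp((\langle s,q\rangle-\Phi(q))/h)$. Let $\rho_h$ be its average over $s$ uniform in a centered ball of sufficiently large constant radius. Note that $\rho_h$ depends on neither $\psi$ nor $z_0$.

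**Claim 14.** *There is $\kappa=\kappa(d)\in(0,1/4]$ such that, for every $z_0\in[0,1]^d$ and $h\in(0,1]$, the body $N_h=\kappa M_h$ satisfies*
$$\rho_h\gtrsim h^d/\mathrm{vol}(N_h)^2\qquad\text{on }z_0+2N_h.$$

**Proof.** We use the following standard fact (Lovász and Vempala, 2007; Kim and Samworth, 2016). There are $c,C>0$, depending only on $d$, such that every continuous log-concave density on $\mathbb R^d$ with mean zero and identity covariance lies between $c\,1(|x|\le c)$ and $Ce^{-c|x|}$.

The function $s\mapsto\int\exp((\langle s,q-z_0\rangle-\Phi(q))/h)\,dq$ is smooth and coercive. At its minimizer $s_0$, the density $\pi=\pi_{h,s_0}$ has mean $z_0$. Integration by parts gives $s_0=\mathbb E_\pi\nabla\Phi=z_0+\mathbb E_\pi\nabla\phi$, so $|s_0|\le2\sqrt d$. Let $E=\Sigma^{1/2}B(0,1)$, where $\Sigma$ is the covariance of $\pi$. The fact above gives
$$1(\xi\in cE)\lesssim\mathrm{vol}(E)\,\pi(z_0+\xi)\lesssim e^{-c\|\xi\|_E}.\tag{10}$$

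We compare $E$ with $M_h$ using the identity
$$\pi(z_0+\xi)\,\pi(z_0-\xi)=\pi(z_0)^2\,e^{-(D_\Phi(\xi)+D_\Phi(-\xi))/h}.$$
Together with (10), it shows that $\|\xi\|_E\lesssim1$ on $M_h$, and that $D_\Phi(\xi)+D_\Phi(-\xi)\lesssim h$ on $cE$. By convexity, each of $E$ and $M_h$ therefore lies in a constant multiple of the other. Choose $\kappa$ so that $2N_h\subseteq cE$.

Finally, let $s\in s_0+(ch/2)E^\circ$, where $E^\circ$ is the polar ellipsoid. The density $\pi_{h,s}$ is obtained by multiplying $\pi(z_0+\xi)$ by $e^{\langle s-s_0,\xi\rangle/h}$ and normalizing. By (10), the normalizing constant is $O(1)$, so $\pi_{h,s}\gtrsim1/\mathrm{vol}(E)$ on $z_0+cE$. These values of $s$ fill a set of volume $\asymp h^d/\mathrm{vol}(E)$. They have norm $O(1)$, because $E$ contains a ball of radius $\gtrsim h$. Averaging over $s$ proves the claim. ∎

**Proof of Proposition 8.** We use the scales $h=2^k\gamma^2\le1$, for integers $k\ge0$. The distribution $p$ gives weight $\gamma^2/(4h)$ to each $\rho_h$. The remaining weight, which is at least $1/2$, goes to the following *sliding* distribution:

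1. Draw $q\sim\rho_{\gamma^2}$ and a uniform coordinate $j\in[d]$.
2. Draw $\tau$ with density proportional to $1/(\varepsilon+|\tau|)$ on a centered interval of sufficiently large constant length.
3. Output the unique $q'\in q+\mathbb Re_j$ with $\partial_j\Phi(q')=\partial_j\Phi(q)+\tau$.

Assume (5), which implies $\varepsilon'\le2\sqrt d$, and take $z_0$ from Claim 13. Define $\|g\|_h=\max_{\xi\in N_h}\langle g,\xi\rangle$. Since $0\le D_\Phi\le h$ on $4N_h$, convexity gives
$$\|\nabla\Phi(q)-\nabla\Phi(z_0)\|_h\le h\qquad\text{for }q\in z_0+3N_h.\tag{11}$$

Call a scale $h$ *quiet* if $\|W\|_h\le12h$ throughout $z_0+N_h$, and *loud* otherwise. If $h$ is quiet, then $N_h$ lies in a slab of width $O(h/\varepsilon')$, because $|W(z_0)|\ge\varepsilon'/2$. It also lies in $B(0,\sqrt{2h})$, so
$$\mathrm{vol}(N_h)\lesssim h^{(d+1)/2}/\varepsilon'.\tag{12}$$
The bound (12) also holds if $2h$ is quiet, since $N_h\subseteq N_{2h}$. It holds trivially if $h>1/2$.

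*Case 1: some scale is loud.* Let $h$ be the largest loud scale, so that (12) holds. There are $q_0\in z_0+N_h$ and $\xi_0\in N_h$ with $\langle W(q_0),\xi_0\rangle=\|W(q_0)\|_h>12h$. Every $\xi\in\xi_0/2+N_h/4$ lies in $N_h$ and satisfies $\langle W(q_0),\xi\rangle\ge3h$. By monotonicity of $\nabla\Psi$ and (11),
$$\langle W(q_0+\xi),\xi\rangle\ge\langle W(q_0),\xi\rangle-2h\ge h.$$
Since $|\xi|^2\le2h$, we get $|W|^2\ge h/2$ on a translate of $N_h/4$ inside $z_0+2N_h$. Claim 14 and (12) now give
$$\mathbb E_p|W|^2\gtrsim\frac{\gamma^2}h\cdot\frac{h^d}{\mathrm{vol}(N_h)}\cdot h\gtrsim\varepsilon'\gamma^2h^{(d-1)/2}\ge\varepsilon'\gamma^{d+1}.$$

*Case 2: all scales are quiet.* Let $h=\gamma^2$ and $N=N_h$. For $\xi\in N$, we have $D_\phi(\xi)\le h$. By (11) and quietness, we also have
$$D_\psi(\xi)\le\langle\nabla\Psi(z_0+\xi)-\nabla\Psi(z_0),\xi\rangle\le25h.$$
Let $\theta=2^{-19}\varepsilon\delta/h$, which is at most $1/2$ by (4). By convexity, Claim 13 applies to every $\xi\in\theta N$, so $|W|\ge\varepsilon'/2$ on $z_0+\theta N$. Hence, for some coordinate $j$ and sign $\sigma$, the set
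$$S=\{q\in z_0+\theta N:\sigma W_j(q)\ge\varepsilon'/(2\sqrt d)\}$$
has volume at least $\theta^d\mathrm{vol}(N)/(2d)$.

Let $w=\max\{t:te_j\in N\}$, and note that $w\gtrsim h$. By symmetry and convexity, every chord of $N$ parallel to $e_j$ has length at most $2w$. Each line parallel to $e_j$ therefore meets $S$ in length at most $2\theta w$. So the set $S'=S+[-w,w]e_j$, which lies in $z_0+2N$, has volume at least $\mathrm{vol}(S)/\theta$.

The chord bound also gives $\mathrm{vol}(N)\lesssim wh^{(d-1)/2}$. Combining this with (12) and Claim 14,
$$\rho_h(S')\gtrsim\theta^{d-1}\frac{h^d}{\mathrm{vol}(N)}\gtrsim\theta^{d-1}h^{(d-1)/2}\Big(\varepsilon+\frac hw\Big).\tag{13}$$

Suppose that the sliding distribution draws this coordinate $j$ and a point $q\in S'$. Pick $q_0\in S$ on the line $q+\mathbb Re_j$, and consider the event
$$0\le\sigma\big(\partial_j\Phi(q')-\partial_j\Phi(q_0)\big)\le\varepsilon/(4\sqrt d).$$
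On this event, $q'-q_0$ is a nonnegative multiple of $\sigma e_j$. Monotonicity of $\partial_j\Psi$ then gives $\sigma W_j(q')\ge\varepsilon'/(4\sqrt d)$.

The event asks that $\tau$ lie in an interval of length $\varepsilon/(4\sqrt d)$. By (11), this interval lies within $|\tau|\le2h/w+\varepsilon=O(1)$. Its probability is therefore
$$\gtrsim\frac{\varepsilon}{(\varepsilon+h/w)\log(1/\varepsilon)}.$$
Multiplying by (13) and using (4), we conclude that
$$\mathbb E_p|W|^2\gtrsim\frac{\varepsilon'^2\,\varepsilon\,(\theta\gamma)^{d-1}}{\log(1/\varepsilon)}\gtrsim\frac{\varepsilon'\,\varepsilon^2(\varepsilon\delta/\gamma)^{d-1}}{\log(1/\varepsilon)}=\frac{\varepsilon'\gamma^{d+1}}{\log(1/\varepsilon)}.\qquad∎$$
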